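# Sample–Guarantee Trade-offs for Online Processing of Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online processing of influence maximization (OPIM), a user may pause the sampling of reverse reachable (RR) sets at any moment and receive $k$ seeds together with an approximation guarantee. OPIM algorithms are compared by plotting this guarantee against the number $\theta$ of RR sets. This paper asks how high that curve can be in the worst case.

Let $c=\theta\cdot\mathrm{OPT}/(nk\ln(n/k))$, where $n$ is the number of nodes and OPT is the optimal spread. Let $\rho(c)\in(0,1)$ solve $\rho-1-\ln\rho=1/c$. For fixed $\varepsilon$ and failure probability, and large $n/k$, we give an algorithm that reports a guarantee of at least $1-e^{-\rho(c)}-\varepsilon$. It stores no RR sets and uses $O(n)$ working memory. The worst-case ratio of the standard greedy method is strictly below $1-e^{-\rho(c)}$ at every $c$, and by an unbounded factor as $c\to0$. Among algorithms that see the network only through RR sets, the best ratio with unlimited computation is exactly $\rho(c)$. No polynomial-time algorithm of this kind beats our curve, provided that planted exact covers are hard to detect. We state this assumption as a conjecture and prove it for low-degree polynomial tests.

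## KEYWORDS

Influence Maximization; Online Processing; Sample Complexity; Multiplicative Weights

## 1 INTRODUCTION

A viral marketing campaign recruits a few users of a social network and relies on them to reach the rest. Kempe et al. [13] formalize the choice of these users as *influence maximization*: find $k$ seed nodes with the largest expected spread. The standard scalable algorithms [5, 20, 21, 22] draw random *reverse reachable (RR) sets* and then cover as many of them as possible with the greedy method.

Tang, Tang, Xiao, and Yuan [20] study *online processing* of this problem (OPIM). The user pauses the computation at will, and the algorithm returns a seed set and reports a guarantee $\alpha$. The objective is to make $\alpha$ as large as the effort spent so far allows. Accordingly, their experiments plot $\alpha$ against the number of RR sets.

What is the best such curve that an algorithm can promise on every network? Existing bounds do not answer this question. They show that $O(nk\ln n/(\varepsilon^2\,\mathrm{OPT}))$ RR sets suffice for the ratio $1-1/e-\varepsilon$. When the number of RR sets is fixed, however, the constant hidden in this bound determines the guarantee. These bounds also leave open whether the greedy method makes the best use of a sample.

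We answer the question in terms of the normalized sample size $c$ and the function $\rho(c)$ defined in the abstract. Unlimited computation yields the ratio $\rho(c)$. An efficient algorithm yields $1-e^{-\rho(c)}$, and under an average-case hardness conjecture it can do no better. The classical greedy guarantee with $\rho k$ seeds is also $1-e^{-\rho}$. Thus a finite sample costs as much as cutting the seed budget to a $\rho(c)$ fraction. Table 1 lists some values.

**Table 1: Worst-case ratios as $n/k\to\infty$.**

| $c$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Bound for greedy from [21] | 0 | 0 | 0.070 | 0.277 | 0.520 |
| Our algorithm, $1-e^{-\rho(c)}$ | 0.147 | 0.260 | 0.362 | 0.460 | 0.579 |
| Unlimited computation, $\rho(c)$ | 0.159 | 0.302 | 0.449 | 0.617 | 0.865 |

Our contributions are as follows.

1. We show that the worst-case ratio of the greedy method is strictly below $1-e^{-\rho(c)}$ for every $c$. Hence no sharper analysis of that method reaches our curve. (Section 3)
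2. We present OPIM-W, which reads each RR set once and reports guarantees that hold at all pauses simultaneously. On large networks, they come within any fixed $\varepsilon$ of $1-e^{-\rho(c)}$. (Section 4)
3. For algorithms that access the network only through RR sets, we prove that $\rho(c)$ cannot be beaten. Assuming that planted exact covers are hard to detect, $1-e^{-\rho(c)}$ cannot be beaten in polynomial time. (Section 5)
4. For $(1-1/e-\varepsilon)$-approximation with small $\varepsilon$, we lower the leading constant in the number of RR sets from $2(1-1/e)$ [21] to $2/e^2$. In the same access model and under the same conjecture, this constant is optimal for polynomial time. (Section 6)

## 2 PRELIMINARIES

### 2.1 Influence Maximization and RR Sets

Let $G=(V,E)$ be a directed graph with $n$ nodes. In the *independent cascade (IC)* model, each edge is live independently with a given probability. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. For a budget $k<n$, let $S^o$ be a size-$k$ set of maximum spread, and let $\mathrm{OPT}=\sigma(S^o)$.

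A random RR set $R$ consists of the nodes that reach a uniformly random *root* along live edges. It satisfies $\sigma(S)=n\Pr[S\cap R\ne\emptyset]$ for every $S$ [5]. Our algorithm uses only this identity, so it also applies to the linear threshold and triggering models [22]. Our hard instances use the IC model.

A set $S$ *covers* $R$ if they intersect, and $\Lambda(S)$ denotes the number of sampled RR sets that $S$ covers. The following bounds are slight weakenings of those in [20, Section 4.2].

**Lemma 2.1 ([20]).** *Fix $S$, $\theta$, and $a>0$. Let $y$ be the coverage of $S$ in $\theta$ independent RR sets, and let $\bar y=\theta\sigma(S)/n$. Each of the following inequalities fails with probability at most $e^{-a}$:*
$$y\ge \bar y-\sqrt{2a\bar y},\qquad \bar y\ge y-\sqrt{2ay},\qquad \bar y\le y+\sqrt{2ay}+2a .$$

### 2.2 Problem Definition

Define
$$D=k\ln(n/k),\qquad h(x)=x-1-\ln x .$$
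The *normalized size* of a sample of $\theta$ RR sets is $\theta\cdot\mathrm{OPT}/(nD)$. The function $h$ is convex and decreases from $\infty$ to $0$ on $(0,1]$. For $c>0$, let $\rho(c)$ be the root of $h(\rho)=1/c$ in $(0,1)$.

An algorithm is *RR-based* if it receives $V$, $k$, and independent RR sets, and has no other information about $G$. It *achieves $\alpha$ at $c$* if it returns a size-$k$ set with spread at least $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$, whenever $n/k$ is sufficiently large and the normalized sample size is at least $c$.

We seek the largest $\alpha$ achievable at each $c$. An OPIM algorithm must also *report* its guarantee without knowing OPT or $c$. Our algorithm does so, and our impossibility results hold even without this requirement.

## 3 EXISTING SOLUTIONS REVISITED

### 3.1 Exhaustive Search

One may maximize $\Lambda(S)$ exactly, for example by integer programming [16]. A standard union bound gives the following result.

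**Lemma 3.1.** *Exact maximization of $\Lambda$ achieves every $\alpha\in(0,\rho(c))$ at $c$.*

*Proof.* Let $\mu=\theta\cdot\mathrm{OPT}/n\ge cD$, and choose $b\in(\alpha,1)$ with $cb\,h(\alpha/b)>1$. By Lemma 2.1, $\Lambda(S^o)\ge b\mu$ with probability $1-o(1)$. If $\sigma(S)\le\alpha\cdot\mathrm{OPT}$, the Chernoff bound gives $\Pr[\Lambda(S)\ge b\mu]\le\exp(-b\mu\,h(\alpha/b))$. There are at most $e^{D+k}=e^{(1+o(1))D}$ sets of size $k$. Hence, with probability $1-o(1)$, no such $S$ maximizes $\Lambda$. □

This approach is not efficient, since maximum coverage is NP-hard to approximate beyond $1-1/e$ [8].

### 3.2 The Greedy Method

The greedy method adds a node of largest marginal coverage $k$ times. We assume that it breaks ties by a fixed order of the nodes. The analysis of IMM [21] gives it the ratio $1-1/e-\varepsilon$ once $\theta$ exceeds a threshold with leading term
$$2(1-1/e)\cdot\frac{n\ln\binom nk}{\varepsilon^2\,\mathrm{OPT}}. \tag{1}$$
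This yields the first row of Table 1. That analysis need not be tight, but the method itself falls short of our curve.

**Theorem 3.2.** *Let $c>0$, and consider the greedy method applied to all sampled RR sets.*

*(i) There is an $\alpha<1-e^{-\rho(c)}$ that it does not achieve at $c$.*

*(ii) It achieves no $\alpha>c\,e^{-1/c}$ at $c$.*

The proof is in Appendix A. Since $\rho(c)=e^{\rho(c)-1-1/c}$, we have $1-e^{-\rho(c)}\sim e^{-1-1/c}$ as $c\to0$. By (ii), the greedy method then loses a factor of at least $(1-o(1))/(ec)$. The algorithm of [20] applies it to half of the RR sets, so the theorem applies to that algorithm with $c/2$ in place of $c$.

## 4 OUR SOLUTION

### 4.1 Overview

The greedy method is easily misled by nodes that are overrepresented in the sample. We instead maintain a distribution over the nodes and adjust it after each RR set.

A *learner* has a *level* $\rho\in(0,1)$ and a rate $\eta=(1-\rho)e^{\rho}/\rho$. It keeps a weight $w_v$ for each node $v$, initially 1. On receiving the $t$-th RR set $R_t$, it computes
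$$x_t=k\cdot\frac{\sum_{v\in R_t}w_v}{\sum_{v\in V}w_v},\qquad\text{and then sets}\quad w_v\leftarrow w_v\,(1+\eta e^{-x_t})\ \text{ for all } v\in R_t. \tag{2}$$
The learner *proposes* a seed set by drawing $k$ nodes independently in proportion to their weights, and padding the result to size $k$. A proposal made just before step $t$ covers $R_t$ with probability at least $1-(1-x_t/k)^k\ge1-e^{-x_t}$. We call
$$Y=\sum_t\,(1-e^{-x_t})$$
the learner's *score*.

As in [20], the reported guarantee is a lower bound $\sigma^l$ on the spread of the returned set, divided by an upper bound $\sigma^u$ on OPT. That work splits the RR sets into nominators and judges. In our algorithm, each RR set first judges earlier proposals and then helps to nominate later ones.

### 4.2 Derivation of the Upper Bound

Let $r(x)=1-e^{-x}-xe^{-x}$, which is nonnegative for $x\ge0$. After any number of steps, a learner computes
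$$U=\frac{\eta\sum_t r(x_t)+\max_{|S|=k}\sum_{v\in S}\ln w_v}{\eta\,(1-e^{-\rho})+h(\rho)}. \tag{3}$$
This requires only one running sum and the $k$ largest weights.

**Lemma 4.1.** *For every sequence of RR sets:*

*(i) $\Lambda(S)\le U$ for every size-$k$ set $S$;*

*(ii) if $U\ge D/h(\rho)$, then $Y\ge(1-e^{-\rho})\,U$.*

*Proof.* Let $\psi(x)=\eta\,r(x)+\ln(1+\eta e^{-x})$. Then
$$\psi'(x)=\frac{\eta e^{-x}}{1+\eta e^{-x}}\,\bigl(x+\eta xe^{-x}-1\bigr).$$
The last factor increases on $[0,1]$ and is positive for $x\ge1$. It vanishes at $x=\rho$, because $\eta\rho e^{-\rho}=1-\rho$. Hence $\psi$ attains its minimum on $[0,\infty)$ at $\rho$. As $1+\eta e^{-\rho}=1/\rho$, this minimum is
$$\psi(\rho)=\eta(1-e^{-\rho})-(1-\rho)-\ln\rho=\eta(1-e^{-\rho})+h(\rho),$$
which is the denominator in (3).

By (2), $\sum_{v\in S}\ln w_v=\sum_t|S\cap R_t|\ln(1+\eta e^{-x_t})$. Since $r\ge0$,
$$\eta\sum_t r(x_t)+\sum_{v\in S}\ln w_v\ \ge\sum_{t:\,S\cap R_t\ne\emptyset}\psi(x_t)\ \ge\ \psi(\rho)\,\Lambda(S).$$
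This proves (i).

The total weight $W$ starts at $n$, and step $t$ multiplies it by $1+\eta x_te^{-x_t}/k$. By the AM–GM inequality, every size-$k$ set $S$ satisfies
$$\sum_{v\in S}\ln w_v\le k\ln(W/k)\le D+\eta\sum_t x_te^{-x_t}.$$
Substituting into (3) gives $\bigl(\eta(1-e^{-\rho})+h(\rho)\bigr)U\le\eta Y+D$. When $D\le h(\rho)U$, this implies (ii). □

### 4.3 Putting It Together

OPIM-W (Algorithm 1) takes a set $P$ of $J$ levels, tolerances $0<\xi\le\gamma\le1$, and a failure probability $\delta\in(0,1)$. It runs one learner per level. Each learner has $T=\lceil(2/\xi)\ln(2/\delta)\rceil$ *slots* that hold proposals. The bounds are refreshed at the checkpoints
$$t_1=\lceil1/\gamma\rceil,\qquad t_{i+1}=\lceil(1+\gamma)t_i\rceil,$$
with confidence parameters $a_i=\ln\bigl((JT+1)\,i(i+1)/\delta\bigr)$.

**Algorithm 1: OPIM-W$(k,P,\gamma,\xi,\delta)$**

```
 1  S* ← any k nodes;  σ^l ← 0;  σ^u ← n;  start with no candidates
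 2  for t ← 1, 2, ... do
 3      independently with probability 1/t, refill each slot
            with a new proposal from its learner
 4      generate the RR set R_t
 5      add 1 to the count of each candidate that covers R_t
 6      update each learner by (2), and discard R_t
 7      if t = t_i for some i then
 8          for each candidate S, with count y, do
 9              s ← (y − sqrt(2·a_{i−1}·y)) · n / (t_i − t_{i−1})
10              if s > σ^l then σ^l ← s and S* ← S
11          for each learner, with U given by (3), do
12              σ^u ← min{σ^u, (U + sqrt(2·a_i·U) + 2·a_i) · n / t_i}
13          replace the candidates by copies of all slots, with count 0
    On a pause: return S* and α = σ^l / σ^u
```

The reported value $\alpha$ never decreases. We first show that it is valid.

**Lemma 4.2.** *With probability at least $1-\delta$, the inequality $\sigma(S^*)\ge\alpha\cdot\mathrm{OPT}$ holds at all pauses simultaneously.*

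*Proof.* The $JT$ candidates copied at $t_i$ are independent of the RR sets that judge them. By Lemma 2.1, each of their lower bounds fails with probability at most $e^{-a_i}$. By Lemma 4.1(i), all upper bounds computed at $t_i$ are valid if the third inequality of Lemma 2.1 holds for $S^o$ on the first $t_i$ RR sets. The total failure probability is at most $\sum_i(JT+1)e^{-a_i}=\delta$. □

Next, we bound the number of RR sets that each level requires.

**Theorem 4.3.** *Let $\rho\in P$, and let $\bar a=\ln\bigl((JT+1)(1+\log_{1+\gamma}\theta)^2/\delta\bigr)$. If*
$$\frac{\theta\cdot\mathrm{OPT}}{n}\ \ge\ (1+\gamma)^4\max\Bigl\{\frac{D}{h(\rho)},\ \frac{288\,\bar a}{\gamma\xi^2}\Bigr\}, \tag{4}$$
*then with probability at least $1-\delta$, OPIM-W reports $\alpha\ge1-e^{-\rho}-\xi$ after $\theta$ RR sets.*

*Proof.* Condition (4) implies $\theta\ge t_2$. Choose $i$ with $t_{i+1}\le\theta<t_{i+2}$. Then $a_i\le\bar a$ and $\theta<(1+\gamma)t_{i+1}\le(1+\gamma)^3t_i$. Write
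$$a=a_i,\qquad p=\mathrm{OPT}/n,\qquad \mu=t_i\,p,\qquad z=\sqrt{2a/(\gamma\mu)} .$$
By (4), $\mu\ge(1+\gamma)D/h(\rho)$ and $z\le\xi/12\le\gamma/12$. Let $U$ and $Y$ be the values of the level-$\rho$ learner at time $t_i$, and let $u=U/\mu$.

*Upper bound.* Except with probability $e^{-a}$, we have $U\ge\Lambda(S^o)\ge(1-z)\mu\ge D/h(\rho)$. In that case Lemma 4.1(ii) gives $Y\ge(1-e^{-\rho})u\mu$. Moreover, $2a/U\le z^2/(1-z)$, so Line 12 ensures
$$\sigma^u\le(1+2z)\,u\cdot\mathrm{OPT}. \tag{5}$$

*Score.* Let $\phi_t=\mathbb E[1-e^{-x_t}\mid R_1,\dots,R_{t-1}]$. A proposal made just before step $t$ has expected spread at least $n\phi_t$, so $\phi_t\le p$. The martingale differences $1-e^{-x_t}-\phi_t$ have absolute value at most 1. Their conditional variances up to time $t_i$ sum to at most $\mu$. By Freedman's inequality [9], their sum exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2\mu+2\lambda/3))$. Take $\lambda=\sqrt{2a\mu}+2a/3\le2z\mu$. Except with probability $e^{-a}$,
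$$\Phi:=\frac1\mu\sum_{t\le t_i}\phi_t\ \ge\ \frac Y\mu-2z .$$

*Nomination.* Condition on the first $t_i$ RR sets. The learner's $T$ slots are then independent, and each was last refilled at a uniformly random step in $\{1,\dots,t_i\}$. For the set $S$ in a slot, $\sigma(S)/\mathrm{OPT}$ therefore lies in $[0,1]$ and has mean at least $\Phi$. It is at least $\Phi-\xi/2$ with probability at least $\xi/2$. Except with probability $e^{-T\xi/2}\le\delta/2$, some slot holds such a set. Let $S$ be the first one.

*Judging.* This set is judged by $\ell=t_{i+1}-t_i\ge\gamma t_i$ fresh RR sets. Except with probability $e^{-a}$, its count is at least $y_0=\ell\sigma(S)/n-\sqrt{2a\ell p}$. The function $\max\{0,y-\sqrt{2ay}\}$ is nondecreasing, and $y_0\le\ell p$. Hence Lines 9–10 ensure
$$\sigma^l\ge\frac n\ell\bigl(y_0-\sqrt{2a\ell p}\bigr)\ge\sigma(S)-2z\cdot\mathrm{OPT}.$$

The four failure probabilities sum to at most $3e^{-a}+\delta/2\le\delta$, since $T\ge2$. If no failure occurs, then (5) and $(1+2z)u\ge(1+2z)(1-z)\ge1$ give
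$$\alpha\ \ge\ \frac{(1-e^{-\rho})u-4z-\xi/2}{(1+2z)u}\ \ge\ 1-e^{-\rho}-6z-\frac\xi2\ \ge\ 1-e^{-\rho}-\xi .\qquad\square$$

A single grid of levels tracks the whole curve.

**Theorem 4.4.** *Fix $\varepsilon,\delta\in(0,1)$. Let $\gamma=\xi=\varepsilon/6$, and let $P$ consist of the multiples of $\gamma$ in $(0,1)$. There is an $n_0$ such that the following holds for all $n\ge n_0$, $k\le n/2$, and $\theta\ge1$. With probability at least $1-\delta$, OPIM-W reports*
$$\alpha\ge1-e^{-\rho(c)}-\varepsilon$$
*after $\theta$ RR sets, where $c$ is the normalized sample size.*

*Proof.* The claim is trivial if $\rho(c)\le\varepsilon$, so assume $c>1/h(\varepsilon)$. Differentiating $h(\rho(c))=1/c$ gives
$$\frac{d\rho}{d\ln c}=\frac{\rho\,h(\rho)}{1-\rho}\le1,$$
because $h(\rho)\le\ln(1/\rho)\le(1-\rho)/\rho$. Hence $\rho(c/(1+\gamma)^4)\ge\rho(c)-4\gamma$. Choose a level $\rho'\in P$ in $[\rho(c)-5\gamma,\ \rho(c)-4\gamma]$. It satisfies $cD\ge(1+\gamma)^4D/h(\rho')$, which is the first requirement in (4).

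For $n\ge4$ and $k\le n/2$ we have $D\ge\ln n$, so $cD\ge(\ln n)/h(\varepsilon)$. Since $\theta\le n\cdot cD$, it follows that $\bar a=O(\ln(cD))$. The second requirement therefore holds for large $n$. Theorem 4.3 now gives $\alpha\ge1-e^{-\rho'}-\gamma\ge1-e^{-\rho(c)}-6\gamma$. □

**Time Complexity.** We count arithmetic operations at unit cost. With a list of candidates at each node, an RR set $R$ is processed in $O(JT|R|)$ time. Among the first $\theta$ steps, there are $O(JT\ln\theta)$ refills in expectation, each costing $O(n)$. There are $O(\gamma^{-1}\ln\theta)$ checkpoints, each costing $O(JTn)$. The algorithm stores $O(Jn+JTk)$ numbers.

For fixed $\varepsilon$ and $\delta$, the expected time beyond RR set generation is thus $O(\sum_t|R_t|+n\ln\theta)$, and the working memory is $O(n)$. A pause takes $O(k)$ time. The algorithm of [20] stores all RR sets and scans them at each pause.

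**Discussions.** These are worst-case results. On a particular network, the algorithm of [20] may report more than OPIM-W. One can run both on the same RR sets, each with failure probability $\delta/2$, and return the answer with the larger guarantee.

## 5 LIMITS ON THE ACHIEVABLE GUARANTEES

### 5.1 Two-Layer Networks

All our hard instances have the following form. We fix a large integer $B$, set $n=k^B$, and let $k\to\infty$. Thus $D=(B-1)k\ln k$. We write "w.h.p." for "with probability $1-o(1)$."

At most $2k^{B-3}$ nodes are *sources*, and the others are *sinks*. Every edge leads from a source to a sink. The sinks receive i.i.d. random labels, and each possible label has probability $\Omega(k^{-2})$. The probability of an edge depends only on its source and the label of its sink.

We always have $\theta=O(k^2\ln k)$, so w.h.p. the roots of the RR sets are distinct sinks. Given this event, the sample is described by a 0/1 matrix with one column per source and $\theta$ i.i.d. rows. The names of the roots are independent of this matrix.

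Let $f(S)$ be the probability that a row has a 1 in some column of $S$. By the Chernoff bound, w.h.p. every label occurs with $1+o(1)$ times its expected frequency. Then all size-$k$ sets satisfy
$$\sigma(S)=(1+o(1))\,n f(S)+O(k). \tag{6}$$
In each construction, the normalized sample size is at least $c$ w.h.p. An algorithm that achieves $\alpha$ at $c$ must therefore succeed on the random network with probability at least $2/3-o(1)$.

Our main tool is that one strong source can hide among many weaker ones. A *block* is a matrix with $\theta$ rows and $M=k^{B-6}$ columns. In a *plain* block, the entries are independent Bernoulli$(\rho q)$. A *spiked* block is obtained from a plain one by replacing a uniformly random column with independent Bernoulli$(q)$ entries.

**Lemma 5.1.** *Fix $\rho\in(0,1)$ and $c'>0$ with $c'h(\rho)<1$, and let $B$ be sufficiently large. Suppose that $q\le1/k$ and $\theta q=(1+o(1))\,c'(B-1)\ln k$.*

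*(i) The total variation distance between a plain block and a spiked block is $o(k^{-3})$.*

*(ii) Any randomized rule that selects at most $k$ columns of a spiked block selects the replaced column with probability $o(k^{-3})$.*

*Proof.* Let $d=\theta q$. Fix $\tau\in(0,1)$ such that $\kappa:=c'\bigl(h(\rho)+\tau\ln(1/\rho)\bigr)<1$. Call a column *light* if it has at most $(1+\tau)d$ ones. The replaced column fails to be light with probability $\beta\le e^{-\tau^2d/3}$, which is $o(k^{-3})$ for large $B$.

Let $L$ be the likelihood ratio of a Bernoulli$(q)$ column to a Bernoulli$(\rho q)$ column. For a light column with $j$ ones and large $k$,
$$L=\rho^{-j}\Bigl(\frac{1-q}{1-\rho q}\Bigr)^{\theta-j}\le\exp\Bigl((1+\tau)d\ln\frac1\rho-(1-\rho)d+o(1)\Bigr)\le k^{\kappa B}.$$
The likelihood ratio of a spiked block to a plain block is the average of $L$ over the $M$ columns. Under the plain law, the contribution of the light columns to this average has mean $1-\beta$ and variance at most $k^{\kappa B}/M$. The remaining contribution is nonnegative and has mean $\beta$. The average thus differs from 1 by at most $2\beta+\sqrt{k^{\kappa B}/M}$ in expectation. This is $o(k^{-3})$ when $(1-\kappa)B>12$, which proves (i).

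For (ii), change measure to the plain law. The probability that the replaced column is light and selected equals the expectation of $\frac1M\sum L$, where the sum is over the selected light columns. This is at most $k^{1+\kappa B}/M$. Adding $\beta$ gives $o(k^{-3})$. □

### 5.2 Unlimited Computation

**Theorem 5.2.** *No RR-based algorithm achieves any $\alpha>\rho(c)$ at $c$.*

*Proof.* Choose $\rho\in(\rho(c),\min\{\alpha,1\})$ and $c'>c$ with $c'h(\rho)<1$. Let $q=k^{-2}$ and $\theta=\lceil c'kD\rceil$. Take $k$ groups of $M$ sources, and declare one uniformly random source in each group *strong*. Strong sources have an edge of probability $q$ to every sink. All other sources have an edge of probability $\rho q$ to every sink.

The $k$ strong sources have $f=(1-o(1))/k$. Hence $\mathrm{OPT}\ge(1-o(1))n/k$, and the normalized sample size is at least $c$. The matrix consists of $k$ independent spiked blocks. By Lemma 5.1(ii), w.h.p. the returned set $S$ contains no strong source. Then $f(S)\le\rho/k$, and by (6) its ratio is at most $\rho+o(1)<\alpha$. □

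With Lemma 3.1, this determines the curve for unlimited computation. It also shows, without any hardness assumption, that $1-e^{-\rho(c)}$ is optimal up to a factor that tends to 1 as $c\to0$.

### 5.3 Polynomial Time

Consider two distributions on 0/1 matrices with $N$ rows and $k^3$ columns.

- *Null.* All entries are independent Bernoulli$(1/k)$.
- *Planted.* A set $O$ of $k$ columns is chosen uniformly at random. Independently in each row, exactly one uniformly random column of $O$ has a 1. The entries outside $O$ are independent Bernoulli$(1/k)$.

The columns of $O$ cover every row exactly once, yet each of them individually has the law of a null column.

**Conjecture 5.3 (Planted exact cover).** *For every constant $C$ and $N=\lceil Ck\ln k\rceil$, no randomized polynomial-time algorithm distinguishes these distributions with advantage at least $1/2$ for all large $k$.*

This formulation is ours. It follows the idea of quiet planting in constraint problems such as 1-in-$K$ SAT [23]. We do not know how to derive it from a worst-case assumption.

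**Theorem 5.4.** *If Conjecture 5.3 holds, then no polynomial-time RR-based algorithm achieves any $\alpha>1-e^{-\rho(c)}$ at $c$.*

*Proof.* Suppose that $\mathcal A$ does. Choose a rational $\rho\in(\rho(c),1)$ with $1-e^{-\rho}<\alpha$, and $c'>c$ with $c'h(\rho)<1$. Let $\beta=(\alpha-1+e^{-\rho})/2$. Since $(1-b)e^{b-1}$ strictly decreases on $[0,1]$, there is a $\Delta>0$ with $(1-\beta)e^{\beta-1}\le1/e-2\Delta$. Set $q=1/k$ and $\theta=\lceil c'D\rceil$.

Our distinguisher reads $\theta+k=O(k\ln k)$ rows and proceeds in three steps.

1. For each input column, generate a plain block. Overwrite a uniformly random column of that block with the first $\theta$ entries of the input column.
2. Treat the resulting $k^{B-3}$ columns as sources, add a distinct random sink to each row, and run $\mathcal A$ on these $\theta$ sets. Let $S'$ consist of the input columns whose copies $\mathcal A$ selects, padded to size $k$ with the lowest-numbered other input columns.
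3. Answer "planted" if $S'$ covers at least a $1-1/e+\Delta$ fraction of the last $k$ input rows.

This takes polynomial time, since $B$ is constant.

In the null case, $S'$ covers each of the last $k$ rows independently with probability $1-1/e+o(1)$. The answer is "null" w.h.p.

In the planted case, condition on $O$ and on the positions of its copies. The blocks of the input columns outside $O$ are independent spiked blocks. By Lemma 5.1(i), replacing all of them with plain blocks changes the law of $\mathcal A$'s input by $o(1)$.

After this replacement, the rows are those of the following two-layer network. Each sink has a uniformly random label in $O$. The copy of each $o\in O$ has an edge of probability 1 to every sink labeled $o$. Every other source has an edge of probability $\rho/k$ to every sink. Here $\mathrm{OPT}=(1-o(1))n$, so the normalized sample size is at least $c$.

A seed set containing $j$ copies of columns of $O$ has $f\le j/k+1-e^{-\rho}+o(1)$. By (6), $\mathcal A$ selects at least $\beta k$ such copies with probability at least $2/3-o(1)$. The same holds before the replacement.

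In that event, $|S'\cap O|=bk$ for some $b\ge\beta$. Given $O$ and $S'$, each of the last $k$ rows is missed independently with probability
$$(1-b)(1-1/k)^{(1-b)k}\le(1-b)e^{b-1}\le1/e-2\Delta .$$
The answer is then "planted" w.h.p. The advantage is at least $2/3-o(1)$, which contradicts the conjecture. □

As evidence for the conjecture, we apply the low-degree method [14].

**Theorem 5.5.** *Let $N\ge k$, and let $g$ be a polynomial in the matrix entries of degree at most $(k-1)^2/(eN)$. Then*
$$\bigl|\mathbb E_{\rm planted}\,g-\mathbb E_{\rm null}\,g\bigr|\le O(k^{-1/2})\sqrt{\mathrm{Var}_{\rm null}\,g}.$$

The proof is in Appendix A. For the values of $N$ in the conjecture, the theorem covers degrees up to order $k/\ln k$. This far exceeds the logarithmic degrees commonly used to model polynomial time. Such bounds do not imply hardness for all algorithms [10], so Theorem 5.4 remains conditional.

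## 6 EXTENSION TO CONVENTIONAL INFLUENCE MAXIMIZATION

Suppose that the ratio $1-1/e-\varepsilon$ is requested in advance. Then one learner suffices. For $\varepsilon,\gamma\in(0,1/2]$, we run OPIM-W with
$$P=\{\rho\},\qquad \rho=1-\ln\bigl(1+e(1-\gamma)\varepsilon\bigr),\qquad \xi=\gamma\varepsilon,$$
and stop as soon as $\alpha\ge1-1/e-\varepsilon$.

**Theorem 6.1.** *This algorithm stores $O\bigl(n+k(\gamma\varepsilon)^{-1}\ln(2/\delta)\bigr)$ numbers. The probability that it returns a set of ratio below $1-1/e-\varepsilon$ is at most $\delta$. With probability at least $1-\delta$, it stops within*
$$\frac{n}{\varepsilon^2\,\mathrm{OPT}}\left[\Bigl(\frac2{e^2}+O(\gamma+\varepsilon)\Bigr)k\ln\frac nk+O\Bigl(\frac1{\gamma^3}\ln\frac{\ln n}{\gamma\varepsilon\delta}\Bigr)\right]$$
*RR sets.*

*Proof.* The memory bound is from Section 4.3, and correctness follows from Lemma 4.2. By construction, $1-e^{-\rho}-\xi=1-1/e-\varepsilon$. The inequalities $h(\rho)\ge(1-\rho)^2/2$ and $\ln(1+s)\ge s/(1+s)$ give
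$$\frac1{h(\rho)}\le\frac{2(1+e\varepsilon)^2}{e^2(1-\gamma)^2\varepsilon^2}.$$
For $\theta$ polynomial in $n/(\gamma\varepsilon\delta)$, we have $\bar a=O\bigl(\ln\frac{\ln n}{\gamma\varepsilon\delta}\bigr)$. The stated number of RR sets therefore satisfies (4), and Theorem 4.3 applies. □

**Comparison with IMM.** For small $\gamma$ and $\varepsilon$, the leading constant improves on (1) by a factor approaching $e(e-1)\approx4.67$. Under Conjecture 5.3, it cannot be improved further. By Theorem 5.4, a polynomial-time RR-based algorithm that achieves $1-1/e-\varepsilon$ at $c$ must have
$$c\ \ge\ \frac1{h\bigl(1-\ln(1+e\varepsilon)\bigr)}\ \ge\ \Bigl(\frac2{e^2}-O(\varepsilon)\Bigr)\frac1{\varepsilon^2}.$$

In contrast, $1/h(1-1/e)<11.02$. By Lemma 3.1, exhaustive search achieves the full ratio $1-1/e$ at $c=11.02$. Under the conjecture, the familiar factor $\varepsilon^{-2}$ is therefore necessary only because the algorithm must be efficient.

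## 7 RELATED WORK

Borgs et al. [5] introduce RR sets and the first algorithm that can be stopped early. TIM [22] and IMM [21] reduce the number of RR sets. The closest work to ours is [20], from which we take the problem, the confidence bounds, and the use of independent judges. Seddighin [19] and Zhang [25] recently removed the factor $k$ from the running time by truncating reverse searches. Their results concern the cost of sampling, whereas ours concern what a given number of samples can guarantee. We do not improve their time bounds.

On sample complexity, Sadeh et al. [18] bound the number of full simulations of the diffusion. Kehne [12] proves an $\Omega(k\varepsilon^{-2}\log n)$ sample lower bound for near-optimal maximum coverage with $n=k^{1+\Omega(1)}$ sets. Theorem 5.2 is a counterpart with exact constants for RR sets. Such statistical bounds cannot explain the dependence on $\varepsilon$ at the ratio $1-1/e-\varepsilon$, as Section 6 shows. Data-dependent upper bounds on the optimum are developed in [2, 15, 20, 24], and (3) is another bound of this kind.

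Our algorithm combines known ingredients. The concave function $1-e^{-x}$ comes from Poisson rounding for coverage [7]. Karimi et al. [11] apply stochastic gradient methods to a concave relaxation of influence maximization. Rule (2) is a multiplicative weights update [1], and judging a learner's proposals on later examples is a standard online-to-batch conversion [6]. To our knowledge, the exact trade-off in Lemma 4.1 and its matching limits are new.

Reductions from planted problems to gaps in sample complexity appear in [4]. Our planted distribution is a Boolean relative of the negatively spiked model in [3]. The proof of Theorem 3.2(ii) builds on the classical tight example for the greedy method [17].

## 8 CONCLUSION

We studied the best worst-case guarantee available from a given number of RR sets. It is $\rho(c)$ with unlimited computation. OPIM-W reports guarantees arbitrarily close to $1-e^{-\rho(c)}$ on large networks without storing the sample, and the greedy method cannot match this curve. Its optimality in polynomial time rests on the planted exact cover conjecture.

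Three questions remain. The first is whether a more standard assumption can replace the conjecture. The second is how the curve changes when $k$ is a fixed large power of $n$, since our hard instances have $k=n^{1/B}$ for large $B$. The third is how OPIM-W performs on real networks, which we have not tested.

## A PROOFS

**Proof of Theorem 3.2.** Both parts use the networks of Section 5.1. The label of a sink includes a uniformly random *class* in $\{1,\dots,k\}$, independent of the rest of the label. Each class has one *class source* with edges of probability 1 to its sinks. Hence $\mathrm{OPT}=(1-o(1))n$.

The other sources are *decoys*, and their edges do not depend on the classes. The *restricted run* is the greedy method confined to the decoys. It is independent of the classes of the rows.

We use the following observation. Let $\theta=\lceil c'D\rceil$, and fix $b>1$ and $z_0>0$. Call a step of the restricted run *safe* if its gain is at least $bz\theta/k$ for some $z\ge z_0$, where at most $z\theta$ rows are uncovered before the step. At a safe step, the marginal coverage of a given class source is binomial with mean at most $z\theta/k$. It reaches $bz\theta/k$ with probability $\exp(-\Omega(\theta/k))$, which is $o(k^{-2})$ for large $B$. A sink covers at most one row. A union bound over steps and classes now shows that, if w.h.p. all $k$ steps are safe, then w.h.p. the greedy method coincides with the restricted run.

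*Part (i).* Let $\rho_0=\rho(c)$ and $F_0=1-e^{-\rho_0}$. Since $F_0<\rho_0$, we have $\ln(1/F_0)>h(\rho_0)=1/c$. We can therefore fix $z_0\in(0,1-F_0)$ with
$$c\cdot\mathrm{KL}(1-z_0\,\|\,F_0)>1, \tag{7}$$
where KL is the relative entropy between Bernoulli laws. For parameters $\nu\in(0,z_0)$, $\rho\in[\rho_0,1)$, and $b\ge1$, define
$$F=(1-\nu)\bigl(1-e^{-\rho/(1-\nu)}\bigr),\qquad m(z)=\rho\,\frac{z-\nu}{1-\nu},\qquad H(z)=bz\,h\Bigl(\frac{m(z)}{bz}\Bigr).$$

Start with $\rho=\rho_0$ and $b=1$. As $\nu\to0$, $cH(z_0)\to z_0<1$. Fix $\nu>0$ with $cH(z_0)<1$. Strict concavity of $1-e^{-x}$ gives $F<F_0$. Next, increase $\rho$ slightly, so that both inequalities persist and $cH(1)<1$. Finally, choose $b>1$ and $c'>c$ close enough to 1 and $c$ that
$$\kappa:=c'\max\{H(z_0),H(1)\}<1 .$$
The function $H$ is convex, being the perspective of $h$ composed with an affine map. Hence $c'H(z)\le\kappa$ on $[z_0,1]$.

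Each sink is *exposed* with probability $1-\nu$. There are $k+1$ batches of $k^{B-4}$ decoys. Each decoy has an edge of probability $\rho/((1-\nu)k)$ to every exposed sink. Let $\theta=\lceil c'D\rceil$ and $d=\theta/k$.

Every set of $k$ decoys has $f=F+o(1)<F_0$, and there are at most $e^D$ such sets. By (7) and the Chernoff bound, w.h.p. each of them leaves at least $z_0\theta$ rows uncovered. Also, w.h.p. the number of unexposed rows is $(\nu+o(1))\theta$.

Fix a batch, and consider the restricted run with that batch deleted. Given the set of exposed rows, this run is independent of the deleted batch. Suppose that $z\theta$ rows are uncovered before some step, where $z\in[z_0,1]$. The marginal coverage of a deleted decoy is then binomial, with success probability $O(1/k)$ and mean $(m(z)+o(1))d$. Since $d=\Theta(\ln k)$, Stirling's formula shows that it equals $\lceil bzd\rceil$ with probability
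$$\exp\bigl(-(H(z)+o(1))\,d\bigr)\ge k^{-\kappa B},$$
uniformly in $z$. If $(1-\kappa)B\ge5$, the batch contains such a decoy except with probability $e^{-k}$. Thus, w.h.p., this holds for all batches and all steps.

The full restricted run makes $k$ selections, so it leaves some batch unused. It coincides with the run in which that batch is deleted, and at each step it gains at least as much as every decoy in that batch. All its steps are therefore safe. W.h.p. the greedy method returns $k$ decoys, whose ratio is $F+o(1)$. It achieves no $\alpha\in(F,F_0)$.

*Part (ii).* Fix $b>1$ close to 1. Let $\theta=\lceil bcD\rceil$ and $s_i=\frac bk(1-\frac bk)^{i-1}$ for $1\le i\le k$. A sink belongs to *strip* $i$ with probability $bs_i$, and to no strip with the remaining probability. Strip $i$ has $k^{B-4}$ decoys. Each has an edge of probability $q_i$ to every sink of the strip, where
$$q_i^{\,b^2\theta s_i}=k^{5-B}.$$

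For large $B$, w.h.p. the number of rows in strip $i$ lies in $[\theta s_i,\,b^2\theta s_i]$ for every $i$. A given decoy then covers all rows of its strip with probability at least $k^{5-B}$. So w.h.p. every strip has such a decoy.

The restricted run therefore covers entire strips, in order of decreasing row count. Its $i$-th step gains at least $\theta s_i$, and at most $\theta(1-b/k)^{i-1}$ rows are uncovered before that step. Every step is safe with $z=(1-b/k)^{i-1}\ge1/4$. Hence w.h.p. the greedy method selects one decoy per strip, and its ratio is $\sum_i bs_iq_i+o(1)$.

Here $\ln(1/q_i)=(1+o(1))\frac{B-5}{B-1}\cdot\frac{e^{bi/k}}{b^4c}$. Letting $k\to\infty$, then $B\to\infty$, and then $b\to1$, the ratio tends to
$$\int_0^1e^{-s}\exp(-e^s/c)\,ds\ \le\ \int_0^\infty e^{-(1+s)/c}\,ds\ =\ c\,e^{-1/c}.\qquad\square$$

**Proof of Theorem 5.5.** Let $d\ge1$ be the degree of $g$, and let $q=1/k$. For a set $A$ of matrix positions, define
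$$\chi_A=\prod_{(t,v)\in A}\frac{X_{tv}-q}{\sqrt{q(1-q)}},$$
where $X$ is the matrix. These functions form an orthonormal basis under the null law. By Cauchy–Schwarz, it suffices to show that
$$\Sigma:=\sum_{1\le|A|\le d}(\mathbb E_{\rm planted}\,\chi_A)^2=O(1/k).$$

Condition on $O$. If $A$ uses a column outside $O$, then $\chi_A$ has mean zero. For $j$ positions of one row, all in columns of $O$, the product of the terms $X_{tv}-q$ has mean
$$jq(1-q)(-q)^{j-1}+(1-jq)(-q)^j=(1-j)(-q)^j .$$
After normalization, the square of this mean is $(j-1)^2(k-1)^{-j}$. The rows are independent given $O$.

Write each square in $\Sigma$ as an expectation over two independent copies $O$ and $O'$, and let $\ell=|O\cap O'|$. Only sets $A$ that lie within the $\ell$ common columns contribute. Their total is zero if $\ell=0$. Otherwise, for every $z\in(0,1]$, it is at most
$$z^{-d}\Bigl(\sum_{j\ge0}\binom\ell j(j-1)^2\Bigl(\frac z{k-1}\Bigr)^j\Bigr)^N\le z^{-d}\,(1+y^2e^y)^N,\qquad y=\frac{\ell z}{k-1}.$$
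The inequality uses $(j-1)^2/j!\le1/(j-2)!$ for $j\ge2$.

Take $z=\min\{1,d/\ell\}$. Then $z^{-d}\le e^\ell$ and $y=\min\{\ell,d\}/(k-1)\le1$. Moreover, $Ny^2e^y\le eN\ell d/(k-1)^2\le\ell$. The total is thus at most $e^{2\ell}$.

Finally, $\Pr[|O\cap O'|\ge\ell]\le\binom k\ell k^{-2\ell}\le k^{-\ell}$. Therefore
$$\Sigma\le\sum_{\ell=1}^{k}(e^2/k)^\ell=O(1/k).\qquad\square$$
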